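\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\sT}{\mathsf T}
\newcommand{\sU}{\mathsf U}

\begin{document}

\title[Sharp stability bounds for pruned networks]{Sharp and horizon-free
stability bounds for the outputs of pruned linearized networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Freezing parameter directions in a linearized network replaces the residual
semigroup $e^{-tTT^*}$ by $e^{-tTPT^*}$. Jeong, Jorgensen, Kwon, Song and
Tian bounded the difference on a task space by a multiple of
$\epsilon\sqrt t$, where $\epsilon$ is the relative size of the discarded
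tangent component. Under the same hypothesis we prove a strictly smaller
bound, whose coefficient of $\epsilon$ is optimal for every horizon and every
spectral window. When the pruned kernel preserves the cyclic task space, we
find the exact worst-case error for every $\epsilon$ and every horizon. Its
supremum over all times is
$\epsilon^2(1-\epsilon^2)^{(1-\epsilon^2)/\epsilon^2}\sim\epsilon^2/e$,
whatever the dimension, norm or conditioning of the kernel. This follows from
an operator inequality: for $0\le Y\le X$, the norm of $X^n-Y^n$ is at most
the supremum of $\ip{Xu}{u}^n-\ip{Yu}{u}^n$ over unit vectors $u$. We also
give exact bounds for unbounded generators and for gradient descent.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper asks how far the output of a linearized network can move when
some of its parameter directions are frozen. Let $T:H\to K$ be the Jacobian
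from parameter space to output space, and let $P$ project onto the directions
that remain trainable. With squared loss, the residuals of the full and pruned
models are propagated by
\[
S(t)=e^{-tG},\quad G=TT^*,\qquad\text{and}\qquad
S_P(t)=e^{-tG_P},\quad G_P=TPT^*.
\]
For a closed task space $M\subseteq K$ and a horizon $\tau$, the quantity of
interest is
\[
\cE(\tau):=\sup_{0\le t\le\tau}\|(S_P(t)-S(t))|_M\|.
\]

The problem was posed by Jeong, Jorgensen, Kwon, Song and Tian \cite{JJKST}.
Let $N$ be the smallest closed $G$-invariant subspace containing $M$. Their
hypothesis is the task-capture condition
\begin{equation}\label{eq:capture}
\|(I-P)T^*u\|\le\epsilon\|T^*u\|,\qquad u\in N.
\end{equation}
With $q=\|G-G_P\|$ and $\lambda_N=\|G|_N\|$, their main theorem
\cite[Theorem~3.1]{JJKST} is
\begin{equation}\label{eq:old}
\cE(\tau)\le\epsilon\sqrt q\,\min\bigl\{\tau\sqrt{\lambda_N},\sqrt{\tau/2}\bigr\}.
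\end{equation}
This carries no information once $\tau\ge2/(\epsilon^2q)$. They also study the
\emph{invariant case} $G_PN\subseteq N$, and obtain there a second estimate
whose mixing term grows linearly in time \cite[Theorem~4.1]{JJKST}. The
invariant case includes the generic finite-dimensional situation: if $G$ has
simple spectrum and no eigenvector is orthogonal to $M$, then $N=K$.

We next describe related work. The frozen model comes from the neural tangent
kernel and lazy-training literature \cite{JGH,COB}. Boix-Adser\`a and Littwin
\cite{BL} proved a square-root-in-time estimate for arbitrary perturbations of
the Jacobian, which here reads $\|S_P(t)-S(t)\|\le2\sqrt{tq}$. In the
invariant case, a time-uniform bound $O(\epsilon^2)$ for small $\epsilon$,
without a sharp constant, can be extracted from Kato's analytic perturbation
theory of forms \cite[Chapters VII and IX]{Kato}. Sharp bounds on
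$\|f(X)-f(Y)\|$ are classical for operator monotone $f$ \cite{Ando}, but
neither the exponential nor the powers $x^n$, $n\ge2$, belong to that class.
Schur multiplier estimates for convex $f$ are given in \cite{Aud}. Our bounds
are suprema over a numerical range, as in Crouzeix's problem (see \cite{LS}).
That problem concerns holomorphic functions of one operator and does not cover
the differences considered here. The closest predecessor we know of our
operator inequality is the arithmetic--geometric mean inequality of Bhatia and
Kittaneh \cite{BK}, which implies its case $n=2$.

Our results are as follows. First, under \eqref{eq:capture} alone, and with
$\mu_N=\min\sigma(G|_N)$, we prove
\begin{equation}\label{eq:intro1}
\cE(\tau)\le\epsilon\sqrt q\max_{\mu_N\le x\le\lambda_N}\frac{1-e^{-\tau x}}{\sqrt x}.
\end{equation}
This is strictly smaller than \eqref{eq:old} whenever the latter is nonzero,
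and it stays bounded as $\tau\to\infty$ if $\mu_N>0$. The coefficient of
$\epsilon$ is optimal for all values of the other parameters. Second, in the
invariant case we prove
\begin{equation}\label{eq:intro2}
\cE(\tau)\le\max_{0\le x\le\tau\min\{\lambda_N,\,q/\epsilon^2\}}
\bigl(e^{-(1-\epsilon^2)x}-e^{-x}\bigr)
\le\epsilon^2(1-\epsilon^2)^{(1-\epsilon^2)/\epsilon^2}.
\end{equation}
The first bound is the exact worst case for every $\epsilon$, $q$, $\lambda_N$
and $\tau$. It is attained by a model with one output, so noncommutativity of
$G$ and $G_P$ does not increase the worst-case error. Third, without
invariance, \eqref{eq:intro2} holds with one additional term, which measures
leakage out of $N$ and enters the training loss only through its square.
Finally, we carry the exact bounds over to unbounded generators and to
gradient descent.

Without invariance, we determine the worst case exactly to first order in
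$\epsilon$, and within an absolute factor for all $\epsilon,q,\lambda_N,\tau$.
We do not find its exact value at fixed $\epsilon$, and we do not treat
time-dependent Jacobians.

\subsection{Organization}
Section~\ref{sec:setting} fixes notation, and Section~\ref{sec:finite} proves
\eqref{eq:intro1}. The operator inequality is proved in
Section~\ref{sec:scalar} and applied to the task space in
Section~\ref{sec:task}. Section~\ref{sec:sharp} contains the lower bounds.
Unbounded generators and Euler steps are treated in Section~\ref{sec:ext}. The
Appendix evaluates the bounds on the example of \cite{JJKST}.

\section{The frozen model and the comparison functions}\label{sec:setting}

Hilbert spaces are complex and nonzero, and operators are bounded except in
Theorem~\ref{thm:unbounded}. Real models are covered by complexification,
which changes none of the constants. All our extremal examples are real.

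Let $T:H\to K$, let $P$ be an orthogonal projection on $H$, and put
\[
Q:=G-G_P=T(I-P)T^*\ge0,\qquad q:=\|Q\|.
\]
For a closed subspace $M\ne\{0\}$ of $K$, the cyclic task space
\[
N:=\overline{\operatorname{span}}\{G^nv:v\in M,\ n\ge0\}
\]
reduces $G$. We write $\Pi$ for the orthogonal projection onto $N$, and
$\mu_N\le\lambda_N$ for the endpoints of $\sigma(G|_N)$. If \eqref{eq:capture}
holds with $\epsilon=0$, the two semigroups agree on $N$. We therefore assume
\[
0<\epsilon<1,\qquad\text{and set}\qquad\theta:=1-\epsilon^2.
\]

The estimates are expressed through two scalar functions. For $t\ge0$ and
$0\le a\le b$, let
\[
\Phi_t(a,b):=\max_{a\le x\le b}\frac{1-e^{-tx}}{\sqrt x},
\]
where the quotient is $0$ at $x=0$. This is nondecreasing in $t$, and
\begin{equation}\label{eq:Phi}
\Phi_t(a,b)\le\min\bigl\{t\sqrt b,\ c_*\sqrt t,\ a^{-1/2}\bigr\},\qquad
c_*:=\max_{x>0}\frac{1-e^{-x}}{\sqrt x}=0.6381\ldots
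\end{equation}
The maximizer $x_*>0$ solves $e^{x}=1+2x$. Hence
$c_*=2\sqrt{x_*}/(1+2x_*)<1/\sqrt2$. For $s\ge0$, let
\[
\Omega_\epsilon(s):=\max_{0\le x\le s}\bigl(e^{-\theta x}-e^{-x}\bigr).
\]
The function being maximized increases up to $x=\epsilon^{-2}\log(1/\theta)$
and then decreases. Therefore
\begin{equation}\label{eq:omega}
\max_{s\ge0}\Omega_\epsilon(s)=\omega(\epsilon)
:=\epsilon^2\theta^{\theta/\epsilon^2}\le\epsilon^2,
\end{equation}
and $\omega(\epsilon)\sim\epsilon^2/e$ as $\epsilon\to0$.

For self-adjoint operators $A,B$ on the same space, let $\cW(A,B)$ be the
closure in $\mathbb R^2$ of $\{(\ip{Au}{u},\ip{Bu}{u}):\|u\|=1\}$. It is
compact, and it is convex by the Toeplitz--Hausdorff theorem applied to $A+iB$
(see \cite{Davis}). Both main proofs start from the following consequence.

\begin{lem}\label{lem:support}
If $F\in C^1(\mathbb R^2)$ attains its maximum over $\cW(A,B)$ at $(a,b)$, then
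\[
\partial_1F(a,b)\,(A-aI)+\partial_2F(a,b)\,(B-bI)\le0.
\]
\end{lem}

\begin{proof}
For a unit vector $u$, the segment from $(a,b)$ to $(\ip{Au}{u},\ip{Bu}{u})$
lies in $\cW(A,B)$. The derivative of $F$ along it at $(a,b)$ is therefore
nonpositive.
\end{proof}

\section{Finite-time estimates with the optimal coefficient}\label{sec:finite}

As in \cite{JJKST}, we use Duhamel's formula and the Cauchy--Schwarz
inequality in time. The new step is an exponential weight adapted to the worst
scalar problem. It shows that the Duhamel integral may be estimated as though
every vector were an eigenvector. Put
\[
k_t(\lambda,\nu):=\int_0^te^{-s\lambda-(t-s)\nu}\,ds=k_t(\nu,\lambda).
\]
We shall use the function
\[
\zeta(y):=\Bigl(\int_0^1e^{-sy}\,ds\Bigr)^{-1}=\frac y2+\frac y2\coth\frac y2,
\qquad y\in\mathbb R.
\]
It is smooth and positive, and it is convex because
$(s\coth s)''=2(s\coth s-1)/\sinh^2s\ge0$.

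\begin{lem}\label{lem:energy}
Let $A$ and $B$ be self-adjoint operators on $K_1$ and $K_2$, and let
$V:K_1\to H_1$ and $W:K_2\to H_2$. For $t>0$ and unit vectors $v\in K_1$,
$w\in K_2$,
\[
\int_0^t\|Ve^{-sA}v\|\,\|We^{-(t-s)B}w\|\,ds
\le\sup_{\|u\|=\|z\|=1}\|Vu\|\,\|Wz\|\,k_t\bigl(\ip{Au}{u},\ip{Bz}{z}\bigr).
\]
In particular, if $0\le aI\le A\le bI$, then
\begin{equation}\label{eq:length}
\int_0^t\|A^{1/2}e^{-sA}v\|\,ds\le\Phi_t(a,b).
\end{equation}
\end{lem}

\begin{proof}
We may assume $V\ne0$ and $W\ne0$. Choose $(\lambda,f)\in\cW(A,V^*V)$ and
$(\nu,g)\in\cW(B,W^*W)$ maximizing $fg\,k_t(\lambda,\nu)^2$, and write
$k=k_t(\lambda,\nu)$. Then $f,g>0$, and the supremum in the statement is
$\sqrt{fg}\,k$. Define
\[
J(x):=\int_0^te^{s(\lambda+\nu-2x)}\,ds,\qquad
\chi(x):=\frac1{J(x)}=\frac1t\,\zeta\bigl(t(2x-\lambda-\nu)\bigr),
\]
so that $\chi$ is convex. Since $k_t(x,\nu)=e^{-t\nu}J((x+\lambda)/2)$,
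\[
J(\lambda)=e^{t\nu}k,\qquad
\frac{2\,\partial_1k_t(\lambda,\nu)}{k}=-\frac{\chi'(\lambda)}{\chi(\lambda)}.
\]
Apply Lemma~\ref{lem:support} to $F(x,y)=y\,k_t(x,\nu)^2$ on $\cW(A,V^*V)$.
Together with the convexity of $\chi$, it gives
\[
V^*V\le\frac f{\chi(\lambda)}\bigl(\chi(\lambda)I+\chi'(\lambda)(A-\lambda I)\bigr)
\le fe^{t\nu}k\,\chi(A).
\]
Consequently,
\[
\int_0^te^{s(\lambda+\nu)}\|Ve^{-sA}v\|^2\,ds
\le fe^{t\nu}k\,\ip{\chi(A)J(A)v}{v}=fe^{t\nu}k.
\]
The same argument for $B$ and $W$, followed by $s\mapsto t-s$, gives
\[
\int_0^te^{(t-s)(\lambda+\nu)}\|We^{-(t-s)B}w\|^2\,ds\le ge^{t\lambda}k.
\]
The product of the two weights is the constant $e^{t(\lambda+\nu)}$, so
Cauchy--Schwarz bounds the integral in the statement by $\sqrt{fg}\,k$. For
\eqref{eq:length}, take $V=A^{1/2}$, and take $B=0$ and $W=1$ on $\mathbb C$.
\end{proof}

\begin{thm}\label{thm:finite}
For every $T$, $P$, $M$ and $t\ge0$,
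\begin{equation}\label{eq:free}
\|(S_P(t)-S(t))|_N\|\le\sup_{u,z}\|Q^{1/2}u\|\,\|Q^{1/2}z\|\,
k_t\bigl(\|T^*u\|^2,\|PT^*z\|^2\bigr),
\end{equation}
where $u\in N$ and $z\in K$ are unit vectors. If \eqref{eq:capture} holds,
then for every $\tau>0$,
\begin{equation}\label{eq:finite}
\cE(\tau)\le\epsilon\sqrt q\;\Phi_\tau(\mu_N,\lambda_N)
\le\epsilon\sqrt q\,\min\bigl\{\tau\sqrt{\lambda_N},\ c_*\sqrt\tau,\ \mu_N^{-1/2}\bigr\}.
\end{equation}
\end{thm}

\begin{proof}
For $v\in N$ and $w\in K$, Duhamel's formula reads
\[
\ip{(S_P(t)-S(t))v}{w}=\int_0^t\ip{Q^{1/2}S(s)v}{Q^{1/2}S_P(t-s)w}\,ds.
\]
Lemma~\ref{lem:energy}, with $A=G|_N$, $B=G_P$, $V=Q^{1/2}|_N$ and
$W=Q^{1/2}$, gives \eqref{eq:free}. Now assume \eqref{eq:capture}, and put
$x=\|T^*u\|^2\in[\mu_N,\lambda_N]$. Then $\|Q^{1/2}u\|\le\epsilon\sqrt x$ and
$\|Q^{1/2}z\|\le\sqrt q$. For $\nu\ge0$ and $t\le\tau$,
\[
\sqrt x\,k_t(x,\nu)\le\sqrt x\,k_t(x,0)\le\Phi_\tau(\mu_N,\lambda_N).
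\]
With \eqref{eq:Phi}, this proves \eqref{eq:finite}.
\end{proof}

\begin{rem}
For $A=G|_N$, the integral in \eqref{eq:length} is the length of the unpruned
parameter path. Its bound $a^{-1/2}$ is the familiar length estimate under a
Polyak--\L{}ojasiewicz condition; see \cite{GBR} for such estimates.
Inequality \eqref{eq:length} is the sharp form at each finite time.
\end{rem}

The horizon also disappears when pruning keeps a fixed share of the tangent
energy in every output direction. No spectral gap is needed for this.

\begin{cor}\label{cor:share}
Assume \eqref{eq:capture}, and suppose that $G_P\ge\kappa G$ on $K$ for some
$\kappa\in(0,1]$. Then $\cE(\tau)\le(\epsilon/e)\sqrt{\kappa^{-1}-1}$ for
every $\tau$.
\end{cor}

\begin{proof}
We have $Q\le(\kappa^{-1}-1)G_P$. By \eqref{eq:free} and scaling, it suffices
to show that $\sqrt{\lambda\nu}\,k_1(\lambda,\nu)\le1/e$ for
$\lambda,\nu\ge0$. Since $\zeta(y)\ge1+y/2$,
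\[
x\int_0^1e^{2s(1-x)}\,ds=\frac{x}{\zeta(2x-2)}\le1.
\]
Now apply Cauchy--Schwarz to
$e\,k_1(\lambda,\nu)=\int_0^1e^{s(1-\lambda)}e^{(1-s)(1-\nu)}\,ds$.
\end{proof}

\section{Scalar comparison for powers and exponentials}\label{sec:scalar}

Lemma~\ref{lem:energy} treats its two vectors independently. When the
difference to be estimated is self-adjoint, the two vectors can be taken
equal. The resulting energy terms can then be bounded in terms of the
difference itself, and this leads to an exact inequality. The following lemma
supplies that bound.

\begin{lem}\label{lem:poly}
Let $m\ge1$ be an integer and $n=m+1$. Let $x>1$ and $y=1/x$, and set
\[
r:=\frac{x^n-y^n}{x^m-y^m},\qquad h(z):=\Bigl(1-\frac zr\Bigr)\sum_{j=0}^mz^{2j}.
\]
There is $\gamma>0$ such that
\begin{equation}\label{eq:poly}
h(z)\le1+\gamma\min\{x^mz-z^n,\ z^n-y^mz\},\qquad z\ge0.
\end{equation}
\end{lem}

\begin{proof}
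Both sides equal $1$ at $z=0$. For $z>0$ put $\xi=(z+z^{-1})/2\ge1$, and put
$\xi_0=(x+y)/2>1$. The Chebyshev polynomials satisfy
\[
\sT_m(\xi)=\tfrac12(z^m+z^{-m}),\qquad\sU_l(\xi)=\sum_{j=0}^lz^{2j-l}.
\]
Let $p:=\sU_m-r\,\sU_{m-1}$. Then
\begin{equation}\label{eq:hp}
z^np(\xi)=\sum_{j=0}^mz^{2j+1}-r\sum_{j=1}^mz^{2j}=r\,(1-h(z)).
\end{equation}
Since $\sU_l(\xi_0)=(x^{l+1}-y^{l+1})/(x-y)$, we have $p(\xi_0)=0$. Since
$(\sinh s)/s$ is strictly increasing for $s>0$,
\[
r=\frac{\sinh(n\log x)}{\sinh(m\log x)}>\frac nm.
\]
Thus $r>1$ and $p(1)=n-rm<0$.

The identities $\sU_m=\sT_m+\xi\sU_{m-1}$ and $\sT_m'=m\sU_{m-1}$ give
\[
p'=(m+1)\sU_{m-1}+(\xi-r)\sU_{m-1}'.
\]
The zeros of $\sU_{m-1}$ are $d_j=\cos(j\pi/m)$, $1\le j\le m-1$. Hence
\[
\frac{p'(\xi)}{\sT_m'(\xi)}=2-\frac1m\sum_{j=1}^{m-1}\frac{r-d_j}{\xi-d_j}.
\]
This quotient is nondecreasing on $[1,\infty)$, and $\sT_m'>0$ there. Let $b$
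be its value at $\xi_0$. Then $p-b\sT_m$ attains its minimum over $[1,\infty)$
at $\xi_0$, that is,
\[
p(\xi)\ge b\bigl(\sT_m(\xi)-\sT_m(\xi_0)\bigr),\qquad\xi\ge1.
\]
Taking $\xi=1$ and using $p(1)<0$ shows that $b>0$. By \eqref{eq:hp},
\[
h(z)-1\le\frac br\,z^n\bigl(\sT_m(\xi_0)-\sT_m(\xi)\bigr)
=\frac b{2r}\,z\,(x^m-z^m)(z^m-y^m).
\]
Any two real numbers satisfy $\alpha\beta\le(\alpha+\beta)\alpha$ and
$\alpha\beta\le(\alpha+\beta)\beta$. Applying this to the last two factors
gives \eqref{eq:poly} with $\gamma=b(x^m-y^m)/(2r)$.
\end{proof}

\begin{thm}\label{thm:power}
If $0\le Y\le X$ and $n\ge1$ is an integer, then
\begin{equation}\label{eq:power}
\|X^n-Y^n\|\le\sup_{\|u\|=1}\bigl(\ip{Xu}{u}^n-\ip{Yu}{u}^n\bigr).
\end{equation}
\end{thm}

\begin{proof}
The case $n=1$ is clear, so let $n=m+1\ge2$. Both sides are continuous under
adding the same small multiple of $I$ to $X$ and $Y$. We may therefore assume
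that $Y$ is invertible. Let $(x,y)$ maximize $x^n-y^n$ over $\cW(X,Y)$. If the
maximum is $0$, then $X=Y$. Otherwise $0<y<x$, and by homogeneity we may
rescale $X$ and $Y$ so that $xy=1$. Write $c=x^n-y^n$ for the right-hand side
of \eqref{eq:power}, and take $r,h,\gamma$ from Lemma~\ref{lem:poly}.

Lemma~\ref{lem:support} gives the second of the inequalities
\begin{equation}\label{eq:line}
x^mY-y^mX\le x^mX-y^mY\le cI,
\end{equation}
and the first holds because $D:=X-Y\ge0$. Since $x^m-y^m=c/r$, the second
inequality can be rewritten in each of the forms
\[
x^mD\le c\,(I-Y/r),\qquad y^mD\le c\,(I-X/r).
\]
As $D\ge0$ and $x^my^m=1$, any two vectors $f,g$ satisfy
\begin{align*}
|\ip{Df}{g}|&\le\tfrac12\bigl(x^m\ip{Df}{f}+y^m\ip{Dg}{g}\bigr)\\
&\le\tfrac c2\bigl(\ip{(I-Y/r)f}{f}+\ip{(I-X/r)g}{g}\bigr).
\end{align*}
Fix a unit vector $v$, and set
\[
\Delta:=\ip{(X^n-Y^n)v}{v}=\sum_{j=0}^m\ip{DY^jv}{X^{m-j}v}.
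\]
Estimating each term as above, we obtain
\begin{equation}\label{eq:Delta}
|\Delta|\le\tfrac c2\,\ip{(h(X)+h(Y))v}{v}.
\end{equation}

Now apply one branch of \eqref{eq:poly} to $X$ and the other to $Y$, in both
possible ways. By the functional calculus,
\begin{align*}
h(X)+h(Y)&\le2I+\gamma\bigl(x^mX-y^mY-(X^n-Y^n)\bigr),\\
h(X)+h(Y)&\le2I+\gamma\bigl(x^mY-y^mX+(X^n-Y^n)\bigr).
\end{align*}
By \eqref{eq:line}, it follows that
$\ip{(h(X)+h(Y))v}{v}\le2+\gamma(c-|\Delta|)$. Substitution in
\eqref{eq:Delta} gives
\[
\Bigl(1+\frac{c\gamma}2\Bigr)\bigl(|\Delta|-c\bigr)\le0.
\]
Thus $|\Delta|\le c$ for every unit vector $v$. Since $X^n-Y^n$ is
self-adjoint, its norm is at most $c$.
\end{proof}

\begin{cor}\label{cor:exp}
If $B\le A$ are self-adjoint and $t\ge0$, then
\[
\|e^{-tB}-e^{-tA}\|\le\sup_{\|u\|=1}\bigl(e^{-t\ip{Bu}{u}}-e^{-t\ip{Au}{u}}\bigr).
\]
\end{cor}

\begin{proof}
For $n\ge t\|A\|$, apply Theorem~\ref{thm:power} to $X=I-tB/n$ and
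$Y=I-tA/n$. Then let $n\to\infty$, using that $(1-s/n)^n\to e^{-s}$ uniformly
on bounded intervals.
\end{proof}

\begin{rem}
Inequality \eqref{eq:power} does not hold vector by vector. If $n\ge2$ and a
unit vector $u$ is an eigenvector of $Y$ but not of $X$, Jensen's inequality
gives $\ip{(X^n-Y^n)u}{u}>\ip{Xu}{u}^n-\ip{Yu}{u}^n$. For $n=2$,
\eqref{eq:power} also follows from \eqref{eq:line} and the inequality
$4\|C_1C_2\|\le\|C_1+C_2\|^2$ for positive $C_1,C_2$ \cite{BK}, applied to
$C_1=(x-y)(X+Y)$ and $C_2=(x+y)(X-Y)$.
\end{rem}

\section{A horizon-free refinement on the task space}\label{sec:task}

We now separate the effect of pruning inside $N$ from the motion it creates
out of $N$. Assume \eqref{eq:capture}, and let the \emph{leakage constant}
$\ell\ge0$ be the least number such that
\begin{equation}\label{eq:ell}
\|(I-\Pi)G_Pu\|\le\ell\,\|PT^*u\|,\qquad u\in N.
\end{equation}
For $u\in N$ we have $(I-\Pi)G_Pu=-(I-\Pi)Qu$ and
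$\|PT^*u\|^2\ge\theta\|T^*u\|^2$. Factoring $Q=Q^{1/2}Q^{1/2}$ therefore gives
\begin{equation}\label{eq:ellbound}
\ell\le\epsilon\sqrt{q_\perp/\theta},\qquad
q_\perp:=\|(I-\Pi)Q(I-\Pi)\|\le q.
\end{equation}
So \eqref{eq:ell} is not an additional hypothesis. The invariant case is
exactly the case $\ell=0$.

\begin{thm}\label{thm:main}
Assume \eqref{eq:capture}, and put $\Lambda:=\min\{\lambda_N,q/\epsilon^2\}$.
For $0\le t\le\tau$,
\begin{align}
\|(S_P(t)-S(t))|_N\|&\le\Omega_\epsilon(\tau\Lambda)
+\ell\,\Phi_\tau(\theta\mu_N,\lambda_N),\label{eq:main1}\\
\|\Pi(S_P(t)-S(t))|_N\|&\le\Omega_\epsilon(\tau\Lambda)
+\ell^2\,\Phi_\tau(\theta\mu_N,\lambda_N)^2.\label{eq:main2}
\end{align}
In particular, if $G_PN\subseteq N$, then for every $\tau>0$,
\begin{equation}\label{eq:main3}
\cE(\tau)\le\Omega_\epsilon(\tau\Lambda)\le\omega(\epsilon)\le\epsilon^2.
\end{equation}
\end{thm}

\begin{proof}
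Let $A:=G|_N$ and $B:=\Pi G_P|_N$, as operators on $N$. Condition
\eqref{eq:capture} gives $\theta A\le B\le A$. For a unit vector $u\in N$, put
$a=\ip{Au}{u}$ and $d=\ip{Qu}{u}$. Then
\begin{equation}\label{eq:ad}
\ip{Bu}{u}=a-d,\qquad d/\epsilon^2\le a,\qquad 0\le d/\epsilon^2\le\Lambda.
\end{equation}
With $x=td/\epsilon^2\in[0,\tau\Lambda]$, it follows that
\[
e^{-t(a-d)}-e^{-ta}=e^{-ta}(e^{td}-1)\le e^{-x}(e^{\epsilon^2x}-1)
\le\Omega_\epsilon(\tau\Lambda).
\]
Corollary~\ref{cor:exp} now yields
\begin{equation}\label{eq:inside}
\|e^{-tB}-e^{-tA}\|\le\Omega_\epsilon(\tau\Lambda).
\end{equation}

It remains to compare $S_P(t)|_N$ with $e^{-tB}$. Let $L:=(I-\Pi)G_P|_N$. For
$u\in N$ we have $G_Pu=Bu+Lu$ and $\|Lu\|\le\ell\|B^{1/2}u\|$. For a unit
vector $v\in N$, differentiating $S_P(t-s)e^{-sB}v$ in $s$ gives
\[
Z(t)v:=S_P(t)v-e^{-tB}v=-\int_0^tS_P(t-s)Le^{-sB}v\,ds.
\]
Write $\Phi=\Phi_\tau(\theta\mu_N,\lambda_N)$. Since
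$\theta\mu_NI\le B\le\lambda_NI$, inequality \eqref{eq:length} shows that
\begin{equation}\label{eq:outside}
\|Z(t)v\|\le\int_0^t\|Le^{-sB}v\|\,ds\le\ell\,\Phi,\qquad0\le t\le\tau.
\end{equation}
Adding \eqref{eq:inside} proves \eqref{eq:main1}, and \eqref{eq:main3} follows
from \eqref{eq:omega}.

Finally, let $w\in N$ be a unit vector. The range of $L$ is orthogonal to
$e^{-(t-s)B}w\in N$, so
\[
\ip{Z(t)v}{w}=-\int_0^t\ip{Le^{-sB}v}{Z(t-s)w}\,ds.
\]
Two applications of \eqref{eq:outside} give $\|\Pi Z(t)\|\le\ell^2\Phi^2$.
With \eqref{eq:inside}, this proves \eqref{eq:main2}.
\end{proof}

The training loss is half the squared norm of the residual. Its error is
quadratic in $\epsilon$ even without invariance.

\begin{cor}\label{cor:loss}
Assume \eqref{eq:capture}. For every unit vector $v\in M$ and every $t\ge0$,
\[
\bigl|\|S_P(t)v\|^2-\|S(t)v\|^2\bigr|\le\omega(\epsilon)
+\frac{\epsilon^2q_\perp}\theta\min\Bigl\{2c_*^2t,\ \frac1{\theta\mu_N}\Bigr\}.
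\]
\end{cor}

\begin{proof}
The left-hand side is $|\ip{(S_P(2t)-S(2t))v}{v}|$. Apply \eqref{eq:main2},
\eqref{eq:ellbound} and \eqref{eq:Phi}.
\end{proof}

\begin{rem}
The proofs depend on $T$ and $P$ only through the operators $0\le G_P\le G$.
They therefore cover the soft pruning of \cite[Remark~3.2]{JJKST}, with
$\|PT^*u\|$ read as $\|G_P^{1/2}u\|$. In the invariant case they also cover
the mixed condition $\ip{Qu}{u}\le\epsilon^2\ip{Gu}{u}+\beta\|u\|^2$ of
\cite[Section~5]{JJKST}. In the notation above, that condition gives
$a-d\ge\max\{0,\theta a-\beta\}$, and Corollary~\ref{cor:exp} then gives
$\cE(\tau)\le\omega(\epsilon)+\beta\tau$.
\end{rem}

\section{Sharpness of the estimates}\label{sec:sharp}

In this section $q,\lambda,\tau>0$ and $\mu\in[0,\lambda]$ are prescribed
numbers. Let $E(\epsilon,q,\mu,\lambda;\tau)$ be the supremum of $\cE(\tau)$
over all $(T,P,M)$ satisfying \eqref{eq:capture}, $\|Q\|\le q$ and
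$\sigma(G|_N)\subseteq[\mu,\lambda]$. Let $E_{\mathrm{inv}}$ be the same
supremum restricted to the invariant case. The choice $\mu=0$ corresponds to
the data appearing in \eqref{eq:old}.

\begin{thm}\label{thm:sharp}
For all values of the parameters, the following hold.
\begin{enumerate}[(i)]
\item $E_{\mathrm{inv}}(\epsilon,q,0,\lambda;\tau)
=\Omega_\epsilon\bigl(\tau\min\{\lambda,q/\epsilon^2\}\bigr)$.
\item $\displaystyle\lim_{\epsilon\to0}\epsilon^{-1}E(\epsilon,q,\mu,\lambda;\tau)
=\sqrt q\,\Phi_\tau(\mu,\lambda)$.
\item With $R:=\min\{1,\ \tau q,\ \sqrt{\tau\lambda},\ \epsilon\sqrt{\tau q},\
\epsilon\tau\sqrt{q\lambda}\}$,
\[
\tfrac15R\le E(\epsilon,q,0,\lambda;\tau)\le\tfrac43R.
\]
\end{enumerate}
\end{thm}

\begin{proof}
The upper bounds in (i) and (ii) are \eqref{eq:main3} and \eqref{eq:finite}.
For (iii), the last two entries of $R$ bound $\cE(\tau)$ by \eqref{eq:finite}.
A difference of positive contractions has norm at most $1$, and Duhamel's
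formula gives $\cE(\tau)\le\tau q$. For a unit vector $v\in N$ and
$C\in\{G,G_P\}$, the spectral theorem gives
\[
\|(I-e^{-tC})v\|\le c_*\sqrt t\,\|C^{1/2}v\|\le c_*\sqrt{t\lambda}.
\]
Hence $\cE(\tau)\le2c_*\sqrt{\tau\lambda}\le\frac43\sqrt{\tau\lambda}$.

For the lower bounds, take $H=\mathbb C^2$ and $P=\operatorname{diag}(1,0)$.
In (i), let $M=K=\mathbb C$ and
$T=\sqrt\Lambda\,(\sqrt\theta,\ \epsilon)$, where
$\Lambda=\min\{\lambda,q/\epsilon^2\}$. Then $G=\Lambda$, $G_P=\theta\Lambda$
and $Q=\epsilon^2\Lambda\le q$. The model is admissible, and
$\cE(\tau)=\Omega_\epsilon(\tau\Lambda)$.

In (ii) and (iii), let $K=\mathbb C^2$ and $M=\mathbb Ce_1$. For $0<d<x$ and
$\rho>0$, let
\[
T=\begin{pmatrix}\sqrt{x-d}&\sqrt d\\[2pt]\sqrt{d\rho/(x-d)}&-\sqrt\rho\end{pmatrix}.
\]
The rows are orthogonal, so $G$ is diagonal, $N=M$ and $G|_N=x$. Also
$\|Q\|=d+\rho$, and \eqref{eq:capture} holds when $d\le\epsilon^2x$. The
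operator $G_P$ has rank one, with off-diagonal entry $\sqrt{d\rho}$ and
nonzero eigenvalue $\nu=x-d+d\rho/(x-d)$. Thus
$S_P(\tau)=I-\nu^{-1}(1-e^{-\tau\nu})G_P$, and
\begin{equation}\label{eq:lower}
\cE(\tau)\ge|\ip{(S_P(\tau)-S(\tau))e_1}{e_2}|
=\sqrt{d\rho}\;\frac{1-e^{-\tau\nu}}\nu.
\end{equation}

For (ii), let $x>0$ attain the maximum defining $\Phi_\tau(\mu,\lambda)$. For
small $\epsilon$, take $d=\epsilon^2x$ and $\rho=q-d$. As $\epsilon\to0$ we
have $\nu\to x$, so the right-hand side of \eqref{eq:lower}, divided by
$\epsilon$, tends to $\sqrt q\,\Phi_\tau(\mu,\lambda)$.

For (iii), rescale $T$ so that $\tau=1$, and take
\[
x=\min\{1,\lambda\},\qquad d=\tfrac12\min\{\epsilon^2x,q\},\qquad
\rho=\tfrac12\min\{q,x/d\}.
\]
This model is admissible. Since $d\le x/2$ and $d\rho\le x/2$, we have
$\nu\le2$. Moreover,
\[
d\rho\ge\tfrac14\min\{\epsilon^2qx,\ q^2,\ x\}=R^2/4.
\]
So \eqref{eq:lower} gives $\cE(1)\ge(1-e^{-2})R/4>R/5$.
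\end{proof}

\begin{rem}
For fixed $\epsilon,q,\lambda$, we have $R=1$ once $\tau$ is large. Thus
\eqref{eq:capture} alone cannot give an error that is small uniformly in time,
and the leakage term in \eqref{eq:main1} cannot be dropped. By (ii), the best
constant that can replace $1/\sqrt2$ in \eqref{eq:old} is $c_*$.
\end{rem}

\section{Unbounded generators and Euler steps}\label{sec:ext}

The constant $\omega(\epsilon)$ involves no operator norm, so it extends to
unbounded generators. The unbounded estimate in \cite[Section~7]{JJKST} grows
like $\sqrt\tau$ and assumes a variation-of-constants formula along the task
orbit. The next result assumes a comparison of forms instead.

\begin{thm}\label{thm:unbounded}
Let $A,B\ge0$ be self-adjoint, possibly unbounded, with
$D(A^{1/2})=D(B^{1/2})$. Suppose that on this domain
\[
(1-\epsilon^2)\|A^{1/2}u\|^2\le\|B^{1/2}u\|^2\le\|A^{1/2}u\|^2.
\]
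Then $\|e^{-tB}-e^{-tA}\|\le\omega(\epsilon)$ for all $t\ge0$, and the
constant is optimal.
\end{thm}

\begin{proof}
Let $f_j(x):=x/(1+x/j)=j-j^2/(j+x)$ for $j\ge1$. Resolvents reverse the form
order \cite[Section~VI.2]{Kato}, and $\theta f_j(x)\le f_j(\theta x)$ for
$x\ge0$. Hence
\[
\theta f_j(A)\le f_j(\theta A)\le f_j(B)\le f_j(A).
\]
These operators are bounded and nonnegative. Corollary~\ref{cor:exp} and
\eqref{eq:omega} give $\|e^{-tf_j(B)}-e^{-tf_j(A)}\|\le\omega(\epsilon)$. By
the spectral theorem, the two exponentials converge strongly to $e^{-tB}$ and
$e^{-tA}$, and the bound passes to the limit. The scalars $A=1$, $B=\theta$
attain it.
\end{proof}

For gradient descent with a frozen kernel, the estimate of
\cite[Section~9]{JJKST} yields $n\eta\epsilon\sqrt{q\lambda_N}$ after $n$
steps of size $\eta$. In the invariant case, Theorem~\ref{thm:power} gives the
exact worst case, and it is bounded in $n$.

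\begin{thm}\label{thm:euler}
Assume \eqref{eq:capture} and $G_PN\subseteq N$. Let $\eta>0$ satisfy
$\eta\lambda_N\le1$, and let $\Lambda$ be as in Theorem~\ref{thm:main}. For
every $n\ge1$,
\[
\bigl\|\bigl((I-\eta G_P)^n-(I-\eta G)^n\bigr)|_N\bigr\|
\le\max_{0\le x\le\eta\Lambda}\bigl((1-\theta x)^n-(1-x)^n\bigr)\le\epsilon^2.
\]
The first bound is attained by a one-output model with $G\le\Lambda$.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:power} on $N$ to $X=I-\eta G_P$ and $Y=I-\eta G$. With
$a,d$ as in \eqref{eq:ad}, the quantity to be maximized is
$(1-\eta a+\eta d)^n-(1-\eta a)^n$. It is nonincreasing in $a$ for
$\eta a\le1$, so we may replace $a$ by $d/\epsilon^2$. Setting
$x=\eta d/\epsilon^2$ gives the first inequality. The second follows from
convexity:
\[
(1-\theta x)^n=\bigl(\theta(1-x)+\epsilon^2\bigr)^n\le\theta(1-x)^n+\epsilon^2.
\]
For equality in the first bound, take $P=\operatorname{diag}(1,0)$ and
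$T=\sqrt{x/\eta}\,(\sqrt\theta,\ \epsilon)$, where $x$ is a maximizer.
\end{proof}

\appendix

\section{A numerical comparison}

In the example of \cite[Appendix~A]{JJKST},
\[
G=\begin{pmatrix}36&0&0\\0&4&0\\0&0&1\end{pmatrix},\qquad
G_P=\begin{pmatrix}36&0&0\\0&3&-\frac12\\[1pt]0&-\frac12&\frac34\end{pmatrix},
\qquad M=N=\operatorname{span}\{e_2,e_3\}.
\]
Here $\epsilon^2=\frac12$, $q=\frac54$, $\mu_N=1$ and $\lambda_N=4$. The space
$N$ is $G_P$-invariant, $\Lambda=\frac52$, and $\omega(\epsilon)=\frac14$. The
table lists $\|(S_P(t)-S(t))|_M\|$ and four upper bounds for it, rounded to
three decimals. The values of the error and of the two earlier bounds at
$t=\frac14,\frac12,1$ are taken from \cite{JJKST}.

\begin{center}
\begin{tabular}{c|c|c|c|c|c}
$t$&error&\cite[Thm.~3.1]{JJKST}&\cite[Thm.~4.1]{JJKST}
&Thm.~\ref{thm:finite}&Thm.~\ref{thm:main}\\\hline
$1/4$&$0.166$&$0.280$&$0.346$&$0.250$&$0.196$\\
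$1/2$&$0.201$&$0.395$&$0.643$&$0.357$&$0.249$\\
$1$&$0.199$&$0.559$&$1.132$&$0.505$&$0.250$\\
$t\to\infty$&$0$&$\infty$&$\infty$&$0.791$&$0.250$
\end{tabular}
\end{center}

\noindent Using only $\epsilon$ and the invariance of $N$,
Theorem~\ref{thm:main} shows that the error never exceeds $\frac14$. The true
error exceeds $\frac15$ at $t=\frac12$.

\end{document}
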